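# On robust Pareto fronts of multi-objective fractional programming problems under shared data uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust multi-objective fractional programs with $l\ge2$ objectives in which each numerator shares $d$ uncertain parameters with its denominator. The feasible set is compact and convex, and the numerators and denominators are continuous, positive and satisfy the usual convex-concave hypotheses. We ask how many feasible points are needed so that their convex hull reproduces the whole robust Pareto front within $\varepsilon$. For convex problems the worst-case order is $\varepsilon^{-(l-1)/2}$, and a grid always gives $\varepsilon^{-(l-1)}$. We prove that, for every $l\ge2$ and $d\ge1$, the worst-case exponent lies strictly between $(l-1)/2$ and $l-1$, and that it tends to $l-1$ as $d\to\infty$. The upper bound is constructive and needs no constraint qualification. The lower bound comes from a realization theorem: with one shared scalar parameter, the graph of every positive $C^{1,0.99}$ function on $[1,2]^{l-1}$ with negative partial derivatives is the exact robust front of a problem with linear fractional objectives. The same holds for $C^{1,\alpha}$, $0<\alpha\le1/2$, with $O(\alpha^{-3}\log^3(1/\alpha))$ shared parameters, and it fails when $\alpha<1/(d+1)$.

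**Keywords:** multi-objective fractional programming; robust optimization; robust weakly $\varepsilon$-efficient solution; approximation of Pareto fronts; Weierstrass function

**Mathematics Subject Classification:** 90C17, 90C29, 90C32, 41A25

## 1. Introduction

Many criteria in economics and engineering are ratios, and their data are rarely known exactly. Robust optimization replaces each uncertain ratio by its worst value. Jeyakumar and Li [14] developed robust duality for fractional programs, and Sun et al. [23] characterized robust optimal and robust weakly efficient solutions. Soleimani Manesh et al. [21] obtained $\varepsilon$-optimality conditions and an $\varepsilon$-saddle point theorem for robust weakly $\varepsilon$-efficient solutions.

Two features of [21] lead to the present work. Its conditions examine one given point, whereas a decision maker wants the whole front of trade-offs. Also, its numerators and denominators have separate uncertain parameters, although a price or a demand often enters both. For one objective, sharing a parameter costs little: Gorissen [12] reduced the separate case to one convex problem and solved the shared case by root finding. For several objectives, we ask which fronts can occur and how many solutions it takes to describe them.

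Both questions are well understood for convex problems. Billera and Bixby [6] characterized the Pareto surfaces of concave utilities. Dudley [11] and Bronshtein and Ivanov [8] established the order $\varepsilon^{-(l-1)/2}$ for polyhedral approximation. Klamroth and Tind [15] and Ararat et al. [4] gave vector optimization algorithms with this optimal order; see also [2]. For linear ratios on polyhedra, Choo and Atkins [9] and Malivert and Popovici [17] described the bi-objective front, and Stanojević and Stanojević [22] proposed a numerical approximation method. For robust ratios with shared parameters, the only general bound that we know in the literature is the grid bound of order $\varepsilon^{-(l-1)}$, as in Papadimitriou and Yannakakis [18].

We show that neither order is the right one. Let $\beta(l,d)$ be the worst-case exponent of the number of solutions needed with $l$ objectives and $d$ shared parameters per objective, under the compactness, positivity and convexity assumptions (A1) and (A2) of Section 3. Our main result (Corollary 4.6) is
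$$\frac{l-1}{2}<\frac{l-1}{1.99}\le\beta(l,d)\le l-1-\frac1{4d+7}\qquad(l\ge2,\ d\ge1),$$
together with $\beta(l,d)\to l-1$ as $d\to\infty$. Thus the grid can always be beaten by a power of $\varepsilon$. Yet the convex rate is already lost when each objective is the maximum of two linear ratios on a compact convex set.

The lower bounds come from the variety of possible fronts. Every positive $C^{1,\alpha}$ function on $[1,2]^{l-1}$ with negative partial derivatives gives a robust front once $d$ is large enough in terms of $\alpha$, and $d=1$ suffices for $\alpha=0.99$ (Lemma 4.4 and Theorem 4.5). This is false for $\alpha<1/(d+1)$ (Theorem 4.8). In particular, one shared scalar produces fronts that no number of separate parameters can produce. We do not determine the exact value of $\beta(l,d)$.

Several ideas are borrowed. The multiplier lemma uses Dinkelbach's parametrization [10], as in [21]. The construction for $d=1$ is inspired by Antonelli and Young [3], who found vertical curves in the Heisenberg group with Hausdorff dimension different from $2$. Reusing coordinates at widely separated scales goes back to Assouad [5]. Our random choice of frequencies parallels dimension reduction for approximate rank [1]. No result of [1, 3, 5] is used in the proofs.

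Section 2 collects the tools. Section 3 states the model and proves the upper bound. Section 4 proves the realization theorem, the lower bounds and the obstruction to realization. Section 5 concludes.

## 2. Preliminaries

Inequalities between vectors, strict or not, hold in every coordinate. On $\mathbb R^l$, $\|\cdot\|$ is the maximum norm, $e_1,\dots,e_l$ is the standard basis, $\mathbf 1=(1,\dots,1)$, and $\Delta^l=\{\mu\in\mathbb R^l_+:\sum_i\mu_i=1\}$. We write $\operatorname{co}$ for the convex hull and $t_+=\max\{t,0\}$. The convex sets in the next three lemmas are nonempty and finite-dimensional.

**Lemma 2.1** ([20, Theorem 21.1]). *Let $\phi_1,\dots,\phi_l$ be real convex functions on a convex set $X$. If no $x\in X$ has $\phi_i(x)<0$ for all $i$, then $\sum_i\mu_i\phi_i\ge0$ on $X$ for some $\mu\in\Delta^l$.*

**Lemma 2.2** ([20, Corollary 37.6.2]). *A continuous convex-concave function on a product of two compact convex sets has a saddle point.*

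**Lemma 2.3** (sandwich form of [20, Theorem 31.1]). *Let $f\le g$ be continuous functions on a compact convex set $S$, with $f$ concave and $g$ convex. Then $f\le b\le g$ on $S$ for some affine function $b$.*

**Lemma 2.4** ([13]). *Let $X_1,\dots,X_J$ be independent random variables with common mean $m$ and $|X_j|\le A$. For $t>0$, their average is at most $m-t$ with probability at most $\exp(-Jt^2/(2A^2))$.*

The last lemma is a standard cap-packing estimate in the spirit of [8].

**Lemma 2.5.** *Let $a^0,\dots,a^N$ lie in a Euclidean ball of radius $R$ in $\mathbb R^D$, and let $0<\delta\le1$. Suppose that each $a^j$, $j\ge1$, has distance at least $\delta$ from $\operatorname{co}\{a^0,\dots,a^{j-1}\}$. Then $N\le c\,\delta^{-(D+1)/2}$, where $c$ depends only on $D$ and $R$.*

*Proof.* Choose a unit vector $v^j$ with $\langle v^j,a^i-a^j\rangle\le-\delta$ for $i<j$. The cap
$$\{y:\ |y-a^j|\le1,\ \langle v^j,y-a^j\rangle>1-\delta\}$$
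misses the unit balls centred at $a^0,\dots,a^{j-1}$. Hence the $N$ caps are disjoint. Each has volume at least a constant times $\delta^{(D+1)/2}$, and all lie in a ball of radius $R+1$. □

## 3. $\varepsilon$-approximation theorems

For $l\ge2$ and $d\ge0$, consider the uncertain problem
$$(\mathrm{UMFP}_d)\qquad\min\Big(\frac{f_1(x,u_1,s_1)}{g_1(x,v_1,s_1)},\dots,\frac{f_l(x,u_l,s_l)}{g_l(x,v_l,s_l)}\Big)\quad\text{s.t.}\quad h_j(x,w_j)\le0\ \ (j=1,\dots,m),\quad x\in C.$$
The parameters $u_i,v_i,w_j$ range over nonempty compact convex sets $\mathcal U_i,\mathcal V_i,\mathcal W_j$ of arbitrary finite dimensions. The *shared* parameter $s_i$ ranges over a nonempty compact convex set $\mathcal S_i\subseteq\mathbb R^d$. The following assumptions are part of the definition of $(\mathrm{UMFP}_d)$.

**(A1)** The robust feasible set $F=\{x\in C: h_j(x,w_j)\le0\ \text{for all }j\text{ and }w_j\in\mathcal W_j\}\subseteq\mathbb R^n$ is nonempty, compact and convex.

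**(A2)** The functions $f_i$ and $g_i$ are continuous and positive on $F\times\mathcal U_i\times\mathcal S_i$ and $F\times\mathcal V_i\times\mathcal S_i$, respectively. Each $f_i$ is convex in $x$ and concave in $(u_i,s_i)$. Each $g_i$ is concave in $x$ and convex in $(v_i,s_i)$.

Put
$$\hat f_i(x,s)=\max_{u\in\mathcal U_i}f_i(x,u,s),\qquad\hat g_i(x,s)=\min_{v\in\mathcal V_i}g_i(x,v,s),\qquad r_i(x)=\max_{s\in\mathcal S_i}\frac{\hat f_i(x,s)}{\hat g_i(x,s)}.$$
These functions are continuous, $\hat f_i$ is convex-concave, and $\hat g_i$ is concave-convex. The robust counterpart minimizes $r=(r_1,\dots,r_l)$ over $F$. From now on only $F,\hat f_i,\hat g_i$ matter, so we reuse the letters $u,v,w,h$.

For $d=0$ the robust counterpart has the form studied in [21]. Taking $\mathcal S_i$ to be a simplex covers objectives that are maxima of $d+1$ ratios, each of a positive convex function to a positive concave function.

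**Definition 3.1.** *The* robust front *is the set of minimal points of $r(F)$. For $\varepsilon>0$, a finite set $X\subseteq F$ is* $\varepsilon$-generating *if for every $x\in F$ there is $x'\in\operatorname{co}X$ with $r(x')\le r(x)+\varepsilon\mathbf 1$. Let $N(\varepsilon)$ be the least size of such a set, and let*
$$\beta(l,d)=\sup\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)},$$
*where the supremum is over all problems $(\mathrm{UMFP}_d)$ with $l$ objectives.*

A point $\bar x\in F$ is robust weakly $\varepsilon\mathbf 1$-efficient in the sense of [21] if no $x\in F$ has $r(x)<r(\bar x)-\varepsilon\mathbf 1$. The convex hull of an $\varepsilon$-generating set contains such a solution for each point of the front.

**Lemma 3.2.** *Let $\bar z\in\mathbb R^l_+$, and suppose that no $x\in F$ has $r(x)<\bar z$. Then there are $\mu\in\Delta^l$ and $\bar s_i\in\mathcal S_i$ such that*
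$$\sum_{i=1}^l\mu_i\big[\hat f_i(x,\bar s_i)-\bar z_i\hat g_i(x,\bar s_i)\big]\ge0\qquad\text{for all }x\in F.$$

*Proof.* The function $\phi_i(x)=\max_s[\hat f_i(x,s)-\bar z_i\hat g_i(x,s)]$ is convex, and it is negative exactly when $r_i(x)<\bar z_i$. Lemma 2.1 gives $\mu$ with $\sum_i\mu_i\phi_i\ge0$ on $F$. Now apply Lemma 2.2 to $\sum_i\mu_i[\hat f_i(x,s_i)-\bar z_i\hat g_i(x,s_i)]$ on $F\times\prod_i\mathcal S_i$. □

We call $(\mu,\bar s)$ a *multiplier at $\bar z$*.

Let $E_i$ be the space of affine functions on $\mathcal S_i$ with the supremum norm, so that $\dim E_i\le d+1$. If $x\in F$ and $z\ge r(x)$, Lemma 2.3 gives $b_i\in E_i$ with
$$\hat f_i(x,\cdot)/z_i\le b_i\le\hat g_i(x,\cdot),\qquad i=1,\dots,l.\tag{3.1}$$
We then call $(x,z,b)$ a *marked point*. The next lemma shows that $b$ can stand in for the denominators.

**Lemma 3.3.** *(i) If $(\mu,\bar s)$ is a multiplier at $\bar z$ and $(x,z,b)$ is a marked point, then*
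$$\sum_i\mu_i\,b_i(\bar s_i)\,(z_i-\bar z_i)\ge0.$$

*(ii) Let $(x^k,z^k,b^k)$, $k=0,\dots,K$, be marked points with $b_i^k\ge c_0>0$ and $\|b_i^k-b_i^0\|\le\delta$ for all $i,k$. Let $\lambda_k\ge0$ have sum $1$, and put $\bar z=\sum_k\lambda_kz^k$. Then*
$$r\Big(\sum_k\lambda_kx^k\Big)\le\bar z+\eta\mathbf 1,\qquad\text{where}\quad\eta=\frac{\delta}{c_0}\sum_k\lambda_k\|z^k-\bar z\|.$$

*Proof.* By (3.1), every marked point satisfies
$$\hat f_i(x,s)-t\,\hat g_i(x,s)\le(z_i-t)\,b_i(s)\qquad(t\ge0,\ s\in\mathcal S_i).$$
This gives (i). For (ii), take $t=\bar z_i+\eta$ and $\bar x=\sum_k\lambda_kx^k$. By convexity in $x$,
$$\hat f_i(\bar x,s)-t\,\hat g_i(\bar x,s)\le\sum_k\lambda_k(z^k_i-\bar z_i)\big(b_i^k(s)-b_i^0(s)\big)-\eta\sum_k\lambda_kb_i^k(s)\le0.\qquad\square$$

We now prove the upper bound. The idea is that most grid points have distant neighbours with almost the same multiplier and almost the same $b$. These neighbours supply mixtures that are nearly optimal throughout a grid cell.

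**Theorem 3.4.** *Let $l\ge2$ and $d\ge0$. For every problem $(\mathrm{UMFP}_d)$ satisfying (A1) and (A2), and every $0<\varepsilon\le1$, there is an $\varepsilon$-generating set of at most*
$$c\,\varepsilon^{-(l-1)+\frac1{4d+7}}$$
*robust weakly efficient solutions. The constant $c$ depends only on $l$, $d$ and positive lower and upper bounds for the $f_i$ and $g_i$.*

*Proof.* All constants below depend only on the quantities just listed.

*Step 1: parametrization.* Let $R$ be the upper bound for the numerators divided by the lower bound for the denominators, so that $0<r_i\le R$. Put $W=[-R,R]^{l-1}\times\{0\}$. For $w\in W$, let $x(w)$ solve the Pascoletti–Serafini problem [19]
$$\tau(w)=\min_{x\in F}\max_i\big(r_i(x)-w_i\big),$$
and put $z(w)=w+\tau(w)\mathbf 1$. Then $x(w)$ is robust weakly efficient and $r(x(w))\le z(w)\le3R\mathbf 1$. The function $\tau$ is $1$-Lipschitz, so $z$ is $2$-Lipschitz.

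For $x\in F$, the point $w=r(x)-r_l(x)\mathbf 1$ lies in $W$ and satisfies $z(w)\le r(x)$. It therefore suffices to find $X$ such that, for each $v\in W$, some $x'\in\operatorname{co}X$ has $r(x')\le z(v)+\varepsilon\mathbf 1$.

No $x\in F$ has $r(x)<z(w)$. Choose a multiplier $(\mu(w),s(w))$ at $z(w)$ and a marked point $(x(w),z(w),b(w))$. By (3.1), $c_0\le b_i(w)\le c_1$ on $\mathcal S_i$ for positive constants $c_0,c_1$.

Let $p_i(w)\in E_i^*$ be the functional $b\mapsto\mu_i(w)\,b(s_i(w))$, which has norm at most $1$. Define $\nu(w,v)\in\mathbb R^l_+$ by $\nu_i(w,v)=p_i(w)\big(b_i(v)\big)$. By Lemma 3.3(i) and the bounds on $b$, for all $w,v\in W$,
$$\langle\nu(w,v),z(v)-z(w)\rangle\ge0,\qquad c_0\le\langle\nu(w,v),\mathbf 1\rangle\le c_1.\tag{3.2}$$

*Step 2: the set $X$.* Let $1/\delta\ge l$ be an integer, and put $D=2l(d+1)$ and $h=R\delta^{D+l}$. By covering balls in the spaces $E_i$ and $E_i^*$, we partition $W$ into $O(\delta^{-D})$ classes on which every $b_i$ and every $p_i$ varies by at most $\delta$ in norm. If $w,w'$ are in one class, then for all $v\in W$,
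$$\nu(w',v)=\nu(w,v)+O(\delta),\qquad\nu(v,w')=\nu(v,w)+O(\delta).\tag{3.3}$$

Call a point $w$ of the grid $W\cap h\mathbb Z^l$ *regular* if, for each $k<l$ and each sign $\sigma$, its class contains a grid point
$$w^{k\sigma}=w+\sigma L_{k\sigma}e_k\qquad\text{with }L_{k\sigma}\ge h/\delta.$$
Fix $k$, $\sigma$, a class, and a grid line parallel to $e_k$. The points of this class on this line that fail the condition lie within $h/\delta$ of the last such point in direction $\sigma e_k$. So there are $O(1/\delta)$ of them. Summing over lines and classes, there are $O(h^{-(l-2)}\delta^{-D-1})$ irregular grid points.

Let $X$ consist of the points $x(w)$, where $w$ is either a grid point or a point of $W\cap\delta h\mathbb Z^l$ within distance $h$ of an irregular grid point. Then
$$|X|=O\big(h^{-(l-1)}+h^{-(l-2)}\delta^{-D-1}\delta^{-(l-1)}\big)=O(h^{-(l-1)}).\tag{3.4}$$

*Step 3: the error.* Given $v\in W$, choose a grid point $w$ with $\|v-w\|\le h$. If $w$ is irregular, $X$ contains some $x(w')$ with $\|w'-v\|\le\delta h$, and then $r(x(w'))\le z(v)+2\delta h\mathbf 1$.

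Suppose that $w$ is regular, and consider the secants
$$\zeta^{k\sigma}=\frac{z(w^{k\sigma})-z(w)}{L_{k\sigma}}=\sigma e_k+\tau_{k\sigma}\mathbf 1,\qquad|\tau_{k\sigma}|\le1.$$
Apply (3.2) to the pairs $(w,w^{k\sigma})$ and $(w^{k\sigma},w)$, and use (3.3). This gives $\langle\nu(w,w),\zeta^{k\sigma}\rangle=O(\delta)$. Since $\zeta^{k+}+\zeta^{k-}$ is a multiple of $\mathbf 1$, it follows that
$$\zeta^{k+}+\zeta^{k-}=O(\delta).\tag{3.5}$$

Next apply (3.2) to $(w^{k\sigma},v)$ and divide by $L_{k\sigma}$. We have $\|z(v)-z(w)\|/L_{k\sigma}\le2\delta$, so (3.3) shows that $\langle\nu(w,v),\zeta^{k\sigma}\rangle$ is at most a constant times $\delta$. This holds for both signs, and hence (3.5) gives the two-sided estimate
$$\langle\nu(w,v),\zeta^{k\sigma}\rangle=O(\delta).\tag{3.6}$$

Write $v-w=\sum_{k<l}\sigma_kt_ke_k$ with $0\le t_k\le h$, and put $\bar z=z(w)+\sum_kt_k\zeta^{k\sigma_k}$. Then $z(v)-\bar z=\theta\mathbf 1$ for a real number $\theta$. By (3.2) and (3.6),
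$$0\le\langle\nu(w,v),z(v)-z(w)\rangle=\theta\langle\nu(w,v),\mathbf 1\rangle+O(\delta h).$$
Thus $\bar z\le z(v)+O(\delta h)\mathbf 1$.

Give the marked point at $w^{k\sigma_k}$ the weight $t_k/L_{k\sigma_k}\le\delta$, and give the remaining weight to the marked point at $w$. The weighted mean of their $z$-vectors is $\bar z$, and their weighted mean distance from $\bar z$ is at most $4lh$. All of them belong to one class. By Lemma 3.3(ii), the corresponding $x'\in\operatorname{co}X$ satisfies
$$r(x')\le\bar z+O(\delta h)\mathbf 1\le z(v)+O(\delta h)\mathbf 1.$$

*Step 4: the count.* The error is $O(\delta^{D+l+1})$, so we may take $\delta$ of order $\varepsilon^{1/(D+l+1)}$. By (3.4), $|X|=O(\varepsilon^{-(l-1)+\kappa})$, where
$$\kappa=\frac{l-1}{l(2d+3)+1}\ge\frac1{4d+7}.\qquad\square$$

The proof gives a procedure with two rounds. One first solves the scalar problems on the coarse grid and records their multipliers and marked points. These data identify the irregular cells, which are refined in the second round.

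## 4. Realization theorems for robust fronts

**Definition 4.1.** *A* trade-off function *is a $C^1$ function $\varphi:[1,2]^{l-1}\to(0,\infty)$ whose partial derivatives are all negative. Its graph is $\Gamma_\varphi\subseteq\mathbb R^l$. It is of class $C^{1,\alpha}$ if $\nabla\varphi$ is $\alpha$-Hölder continuous.*

To realize $\Gamma_\varphi$, we need denominators that prevent any mixture of solutions from falling below it. They will come from a curve whose past and future are separated, at each time, by a hyperplane with a Hölder margin.

**Definition 4.2.** *Let $0<\alpha<1$. The pair $(\alpha,d)$ is* admissible *if there are bounded continuous functions $y:\mathbb R\to\mathbb R$ and $\xi,p:\mathbb R\to\mathbb R^d$, and constants $c,h_0>0$, such that*
$$H(t,t')=y(t')-y(t)+\langle p(t),\xi(t')-\xi(t)\rangle\tag{4.1}$$
*satisfies $\operatorname{sign}(t'-t)\,H(t,t')\ge c|t'-t|^\alpha$ whenever $|t'-t|\le h_0$.*

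For $0<\alpha<1$ and $\Lambda\ge2$, put $q=\Lambda^{-\alpha/2}$ and define
$$Z(t)=Z_1(t)+\mathrm iZ_2(t)=\sum_{n\ge0}q^ne^{\mathrm i\Lambda^nt},\qquad Y(t)=-\sum_{0\le n<k}q^{n+k}\,\frac{\Lambda^k+\Lambda^n}{\Lambda^k-\Lambda^n}\,\sin\big((\Lambda^k-\Lambda^n)t\big).$$
Both series converge absolutely and uniformly. Also put
$$Q(t,t')=Y(t')-Y(t)+\operatorname{Im}\big(\overline{Z(t)}Z(t')\big),\qquad\psi(u)=\sum_{n\in\mathbb Z}(u\Lambda^n)^{-\alpha}\sin(u\Lambda^n)\quad(u>0).$$
Then $Q(t',t)=-Q(t,t')$ and $\psi(\Lambda u)=\psi(u)$.

**Lemma 4.3.** *For $h=t'-t>0$,*
$$Q(t,t')\ge\Big(\psi(h)-\frac{16q}{(1-q)^2}\Big)h^\alpha-\frac{h}{\Lambda^{1-\alpha}-1},\qquad|Z(t')-Z(t)|\le\frac{4h^{\alpha/2}}{1-q}.$$

*Proof.* Write $h=\Lambda^{-n_0}$ with $n_0$ real, and put $\rho_n=q^n\min\{1,\Lambda^nh\}$. Since $1-\alpha/2\ge\alpha/2$, we have $\rho_n\le h^{\alpha/2}q^{|n-n_0|}$. The second claim follows from $|Z(t')-Z(t)|\le2\sum_n\rho_n$. Summing separately over pairs on opposite sides of $n_0$ and pairs on the same side, we also obtain
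$$\sum_{n<k}\rho_n\rho_k\le\Big(\frac q{(1-q)^2}+\frac{q(1+q^2)}{(1-q)(1-q^2)}\Big)h^\alpha\le\frac{2q\,h^\alpha}{(1-q)^2}.\tag{4.2}$$

Expand $\operatorname{Im}(\overline{Z(t)}Z(t'))=\sum_{n,k\ge0}q^{n+k}\sin(\Lambda^kt'-\Lambda^nt)$. The terms with $n=k$ sum to
$$h^\alpha\psi(h)-\sum_{n<0}\Lambda^{-n\alpha}\sin(\Lambda^nh)\ge h^\alpha\psi(h)-\frac h{\Lambda^{1-\alpha}-1}.$$

For $n<k$, put $A=\Lambda^kh/2$ and $B=\Lambda^nh/2\le A/2$. The terms $(n,k)$ and $(k,n)$, together with the corresponding term of $Y(t')-Y(t)$, sum to
$$2q^{n+k}\cos\Big((\Lambda^k-\Lambda^n)\frac{t+t'}2\Big)\,T,$$
where
$$T=(A+B)\Big(\frac{\sin(A+B)}{A+B}-\frac{\sin(A-B)}{A-B}\Big)=2\cos A\sin B-2B\,\frac{\sin(A-B)}{A-B}.$$
The function $\sin u/u$ is $\frac12$-Lipschitz, so the first expression gives $|T|\le\frac32AB$. The second gives $|T|\le4\min\{1,B\}$. Hence $|T|\le4\min\{1,A\}\min\{1,B\}$, and the pair $n<k$ contributes at most $8\rho_n\rho_k$ in absolute value. Now use (4.2). □

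**Lemma 4.4.** *(i) The pair $(0.99,d)$ is admissible for every $d\ge1$.*

*(ii) There is an absolute constant $C_0$ such that $(\alpha,d)$ is admissible whenever $0<\alpha\le1/2$ and $d\ge C_0\,\alpha^{-3}\log^3(1/\alpha)$.*

*Proof.* Adding zero coordinates shows that admissibility persists when $d$ increases.

(i) Take $\alpha=0.99$ and $\Lambda=4$, so that $q<0.504$. Put $y=Y+Z_1Z_2$, $\xi=Z_1$ and $p=-2Z_2$. Expanding (4.1) gives
$$H(t,t')=Q(t,t')+\big(Z_1(t')-Z_1(t)\big)\big(Z_2(t')-Z_2(t)\big).$$
The last product has absolute value at most $\frac12|Z(t')-Z(t)|^2$. With $h=|t'-t|$, Lemma 4.3 and the antisymmetry of $Q$ give
$$\operatorname{sign}(t'-t)H(t,t')\ge\Big(\psi(h)-\frac{16q+8}{(1-q)^2}\Big)h^\alpha-O(h)\ge(\psi(h)-66)h^\alpha-O(h).$$

To bound $\psi(u)$ we may assume $1/4<u\le1$. Use $\sin v\ge v-v^3/6$ for the terms with $n\le0$ and $\sin v\ge-1$ for the others. This gives
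$$\psi(u)\ge\frac1{4^{0.01}-1}-\frac16\cdot\frac{16}{15}-\frac1{1-4^{-0.99}}>71-1-2=68.$$
Hence $\operatorname{sign}(t'-t)H(t,t')\ge h^\alpha$ for small $h$.

(ii) Take $\Lambda=e^P$ with $P=40\alpha^{-1}\log(1/\alpha)$. Then $q=\alpha^{20}$ and $\Lambda^{1-\alpha}\ge\Lambda^\alpha\ge2$. Since $P\le40\alpha^{-2}$, we also have
$$\frac{16q}{(1-q)^2}\le64\alpha^{20}\le\frac{0.1}P.\tag{4.3}$$

Summing two geometric series gives $\sum_{n\in\mathbb Z}\Lambda^{-n\alpha}\min\{1,\Lambda^nu\}\le4u^\alpha$. Therefore $|\psi|\le4$, and the function $u^\alpha\psi(u)=\sum_n\Lambda^{-n\alpha}\sin(\Lambda^nu)$ is $\alpha$-Hölder with constant $8$. It follows that the $P$-periodic function $\Psi(\theta)=\psi(e^\theta)$ satisfies
$$|\Psi(\theta+\gamma)-\Psi(\theta)|\le8(1-e^{-\gamma})^\alpha+4(1-e^{-\alpha\gamma})\le12\gamma^\alpha\qquad(0\le\gamma\le1).\tag{4.4}$$
Its mean over a period is
$$\frac1P\int_0^\infty\frac{\sin v}{v^{1+\alpha}}\,dv=\frac{1+\alpha}P\int_0^\infty\frac{1-\cos v}{v^{2+\alpha}}\,dv\ge\frac1P\int_0^1\frac{1-\cos v}{v^2}\,dv\ge\frac{0.4}P.$$

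Choose $\theta_1,\dots,\theta_J$ independently and uniformly in $[0,P]$. For fixed $\theta$, Lemma 2.4 shows that $J^{-1}\sum_j\Psi(\theta+\theta_j)\le0.3/P$ has probability at most $\exp(-J/(3200P^2))$. A grid in $[0,P]$ of mesh $\gamma=(120P)^{-1/\alpha}$ has $\exp(O(P))$ points, with an absolute implied constant. By a union bound and (4.4), for some $J=O(P^3)$ there is a choice of the $\theta_j$ with
$$\frac1J\sum_{j=1}^J\Psi(\theta+\theta_j)\ge\frac{0.2}P\qquad\text{for all }\theta\in\mathbb R.\tag{4.5}$$

The kernel $Q$ has the form (4.1) with $y=Y$, $\xi=(Z_1,Z_2)$ and $p=(-Z_2,Z_1)$. Hence
$$H(t,t')=\frac1J\sum_{j=1}^Je^{-\alpha\theta_j}Q(e^{\theta_j}t,e^{\theta_j}t')$$
is antisymmetric and has the form (4.1) with $d=2J$. By Lemma 4.3, (4.3) and (4.5), $H(t,t+h)\ge0.1h^\alpha/P-O(h)$ uniformly in $t$. This proves (ii). □

**Theorem 4.5.** *Let $l\ge2$, let $(\alpha,d)$ be admissible, and let $\varphi$ be a trade-off function of class $C^{1,\alpha}$. There is a problem $(\mathrm{UMFP}_d)$ satisfying (A1) and (A2) with the following properties.*

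*(i) It has $n=2l(d+1)$ variables and $\mathcal S_i=[-1,1]^d$. Each $f_i$ and $g_i$ is linear in $x$, affine in $s_i$, and independent of $u_i,v_i$.*

*(ii) Its robust front is exactly $\Gamma_\varphi$.*

*(iii) For some $c>0$ and all $\varepsilon>0$, $N(\varepsilon)\ge c\,\varepsilon^{-(l-1)/(1+\alpha)}$.*

*Proof.* For $z=(t,\varphi(t))$, put $\nu(z)=(-\nabla\varphi(t),1)$. There is $B\ge1$ such that, for all $z,z'\in\Gamma_\varphi$,
$$B^{-1}\le\nu_i(z)\le B,\qquad\langle\nu(z),z'-z\rangle\ge-B\|z'-z\|^{1+\alpha},\qquad\max_i(z_i'-z_i)\ge B^{-1}\|z'-z\|.\tag{4.6}$$
The first estimate follows from compactness and the second from Taylor's formula. For the third, the mean value theorem shows that $z'-z$ is orthogonal to some $\nu(z'')$, whose coordinates are bounded above and away from zero.

*Step 1: the denominators.* Put $\mathcal S=[-1,1]^d$ and take $y,\xi,p,c,h_0$ from Definition 4.2. After rescaling $p$ and $\xi$ by reciprocal factors, we may assume $p(\mathbb R)\subseteq\mathcal S$. After multiplying $y$ and $\xi$ by a small constant and adding a constant to $y$, we may also assume
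$$1\le y(t)+\langle s,\xi(t)\rangle\le2\qquad\text{on }\mathbb R\times\mathcal S.$$
These changes affect only $c$. Define
$$G(t,s)=e^{2t/h_0}\big(y(t)+\langle s,\xi(t)\rangle\big),\qquad k(t,t')=\frac{G(t',p(t))}{G(t,p(t))}.$$

Let $h=t'-t$. Admissibility gives $k\ge1+\frac c2h^\alpha$ for $0\le h\le h_0$, and $k\le1$ for $-h_0\le h\le0$. For $h>h_0$ we have $k\ge\frac12e^{2h/h_0}\ge1+(h/h_0)^\alpha$. For $h<-h_0$ we have $k\le2e^{-2}<1$. Hence, for some $M>0$,
$$k(t,t')\,(t'-t)\ge(t'-t)+M\,(t'-t)_+^{1+\alpha}\qquad\text{for all }t,t'\in\mathbb R.\tag{4.7}$$
Replacing $G(t,s)$ and $p(t)$ by $G(\omega t,s)$ and $p(\omega t)$ multiplies $M$ by $\omega^\alpha$. So we may assume that (4.7) holds with $M=2B^4$. Write $G(t,s)=\langle(1,s),b(t)\rangle$ with $b:\mathbb R\to\mathbb R^{d+1}$ continuous.

*Step 2: the problem.* Let $x=(a_1,b_1,\dots,a_l,b_l)$ with $a_i,b_i\in\mathbb R^{d+1}$, and set
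$$f_i(x,s_i)=\langle(1,s_i),a_i\rangle,\qquad g_i(x,s_i)=\langle(1,s_i),b_i\rangle.$$
For $z\in\Gamma_\varphi$, let $x(z)$ be the point with $a_i=z_ib(z_i)$ and $b_i=b(z_i)$. Take
$$C=F=\operatorname{co}\{x(z):z\in\Gamma_\varphi\},$$
with no further constraints. This set is compact, and $f_i,g_i$ are positive on $F\times\mathcal S$. So (A1), (A2) and (i) hold. Moreover, $r(x(z))=z$.

*Step 3: the front.* For $z\in\Gamma_\varphi$, consider the linear function
$$L_z(x)=\sum_{i=1}^l\frac{\nu_i(z)}{G(z_i,p(z_i))}\big[f_i(x,p(z_i))-z_i\,g_i(x,p(z_i))\big].$$
By (4.6) and (4.7), for $z'\in\Gamma_\varphi$,
$$L_z(x(z'))=\sum_i\nu_i(z)\,k(z_i,z_i')\,(z_i'-z_i)\ge(MB^{-2-\alpha}-B)\|z'-z\|^{1+\alpha}\ge\|z'-z\|^{1+\alpha}.\tag{4.8}$$
Hence $L_z\ge0$ on $F$. A point $x\in F$ with $r(x)\le z$ and $r(x)\ne z$ would have $L_z(x)<0$. Thus every $z\in\Gamma_\varphi$ is minimal in $r(F)$.

Conversely, let $x\in F$. For $i<l$, the inequalities $g_i\le f_i\le2g_i$ hold at every $x(z)$, and hence on $F$. So $r_i(x)\in[1,2]$ for $i<l$, and some $z\in\Gamma_\varphi$ has the same first $l-1$ coordinates as $r(x)$. Minimality of $z$ gives $r(x)\ge z$. This proves (ii).

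*Step 4: the lower bound.* Let $X$ be $\varepsilon$-generating. By Carathéodory's theorem, there is $T\subseteq\Gamma_\varphi$ with $|T|\le(n+1)|X|$ and $X\subseteq\operatorname{co}\{x(z'):z'\in T\}$.

For each $z\in\Gamma_\varphi$, some $x'\in\operatorname{co}X$ has $r(x')\le z+\varepsilon\mathbf 1$. Then $L_z(x')\le c_2\varepsilon$, with $c_2$ independent of $z$ and $\varepsilon$. By linearity, $L_z(x(z'))\le c_2\varepsilon$ for some $z'\in T$. Now (4.8) gives $\|z'-z\|\le(c_2\varepsilon)^{1/(1+\alpha)}$. Therefore $|T|$ cubes of this radius cover $[1,2]^{l-1}$, and comparing volumes proves (iii). □

When $d=1$, a ratio of positive affine functions of $s$ attains its maximum over $[-1,1]$ at an endpoint. Each robust objective above is then the maximum of two linear ratios.

**Corollary 4.6.** *For all $l\ge2$ and $d\ge1$,*
$$\frac{l-1}{1.99}\le\beta(l,d)\le l-1-\frac1{4d+7}.$$
*Moreover, there is an absolute constant $C_1$ such that $\beta(l,d)\ge(l-1)(1-C_1d^{-1/3}\log d)$ for $d\ge2$.*

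*Proof.* The first statement combines Theorem 3.4, Lemma 4.4(i) and Theorem 4.5(iii). For the second, put $\alpha=C_1d^{-1/3}\log d$ with $C_1$ large. If $\alpha>1/2$, the claim follows from the first statement. Otherwise $\log(1/\alpha)\le\log d$, so $C_0\alpha^{-3}\log^3(1/\alpha)\le C_0d/C_1^3\le d$. Lemma 4.4(ii) and Theorem 4.5(iii) then give $\beta(l,d)\ge(l-1)/(1+\alpha)\ge(l-1)(1-\alpha)$. □

**Remark 4.7.** The loss of the convex rate does not depend on describing fronts by convex hulls. Let $(\alpha,d)$ be admissible. Following [16], divide $[1,2]^{l-1}$ into cubes of small side $h$. In any subset of these cubes, add to $2l-\sum_it_i$ a rescaled copy of a fixed smooth bump, with height $\varepsilon=h^{1+\alpha}$. The resulting trade-off functions are uniformly bounded and satisfy (4.6) with one constant $B$. The proof of Theorem 4.5 therefore realizes all of them with common bounds on the data. This gives $\exp(c\,\varepsilon^{-(l-1)/(1+\alpha)})$ fronts at mutual uniform distance $\varepsilon$. For uniformly bounded, uniformly Lipschitz convex functions, such a family has at most $\exp(O(\varepsilon^{-(l-1)/2}))$ members [7].

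The next theorem shows that the number of shared parameters must grow as $\alpha$ decreases.

**Theorem 4.8.** *Let $l\ge2$ and $d\ge0$. There is a trade-off function, of class $C^{1,\alpha}$ for every $0<\alpha<1/(d+1)$, whose graph is not the robust front of any problem $(\mathrm{UMFP}_d)$ satisfying (A1) and (A2).*

*Proof.* For $k\ge1$, put
$$N_k=2^{k^2},\qquad h_k=2^{-k}/N_k,\qquad\delta_k=(k/N_k)^{1/(d+1)}\le1.$$
Define $\chi(1)=0$ and
$$\chi(t)=\frac{\delta_kh_k}8\sin^2\frac{\pi(t-1)}{h_k}\qquad\text{on }I_k=[1+2^{-k},1+2^{1-k}].$$
On $I_k$, the derivative satisfies $|\chi'|\le\delta_k/2$, vanishes at both endpoints, and has $\alpha$-Hölder constant $O(\delta_kh_k^{-\alpha})$. These constants are bounded in $k$ when $\alpha<1/(d+1)$. Hence
$$\varphi(t)=2l-\sum_{i<l}t_i+\chi(t_1)$$
is a trade-off function with the stated regularity.

Suppose that $\Gamma_\varphi$ is a robust front. Keep only objectives $1$ and $l$, and restrict to the compact convex set $\{x\in F:r_i(x)\le1\text{ for }1<i<l\}$. By compactness, every $r(x)$ lies above a point of $\Gamma_\varphi$. The restricted problem therefore has as its front the graph of $t\mapsto A-t+\chi(t)$ on $[1,2]$, where $A=l+2$. Lemmas 3.2 and 3.3 apply to it. We number its objectives $1$ and $2$.

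Fix $k$ and write $N,h,\delta$ for $N_k,h_k,\delta_k$. For $j=0,\dots,N$, put $t_j=1+2^{-k}+jh$. The point $z^j=(t_j,A-t_j)$ is on the front, so there is a marked point $(x^j,z^j,b^j)$. By (3.1), $c_0\le b_i^j\le c_1$, with positive constants independent of $j$ and $k$.

For $j\ge1$, put $\bar t=t_j-h/2$ and take a multiplier $(\mu,\bar s)$ at the front point $(\bar t,A-\bar t+\delta h/8)$. Define a linear functional on $E_1\times E_2$ by
$$\ell_j(b)=\mu_1b_1(\bar s_1)-\mu_2b_2(\bar s_2).$$
Lemma 3.3(i) gives
$$\ell_j(b^i)\,(t_i-\bar t)\ge\mu_2c_0\,\delta h/8\qquad(i=0,\dots,N).$$
Thus $\ell_j(b^i)\le0$ for $i<j$, while $\ell_j(b^j)\ge\mu_2c_0\delta/4$. The inequality $\ell_j(b^0)\le0$ also gives $\mu_2\ge c_0/(c_0+c_1)$.

Fix $s^0\in\mathcal S_2$ and put $a^j=b^j/b_2^j(s^0)$. These points lie in a fixed bounded subset of an affine space of dimension at most $2d+1$. The functionals $\ell_j$ are uniformly bounded. Hence each $a^j$ has distance at least $c_3\delta$ from the convex hull of its predecessors, with $c_3\in(0,1]$ independent of $j$ and $k$. Lemma 2.5 gives
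$$N_k=O\big(\delta_k^{-(d+1)}\big)=O(N_k/k),$$
which is false for large $k$. □

**Example 4.9.** Take $l=2$ and the function $\varphi(t)=4-t+\chi(t)$ constructed above for $d=0$. It is of class $C^{1,0.99}$. By Theorem 4.5, there is a compact convex set $F\subseteq\mathbb R^8$ such that $\Gamma_\varphi$ is the front of
$$\min_{x\in F}\ \Big(\max_{|s|\le1}\frac{x_1+sx_2}{x_3+sx_4},\ \max_{|s|\le1}\frac{x_5+sx_6}{x_7+sx_8}\Big).$$
By Theorem 4.8, no problem that satisfies (A1) and (A2) and has separate uncertainty in numerators and denominators has this front. This holds whatever its number of variables, constraints and uncertain parameters.

More generally, apply Theorems 4.5 and 4.8 with $\alpha=1/(d+2)$. For every $d$, some front is impossible with $d$ shared parameters and possible with $O\big((d+2)^3\log^3(d+2)\big)$ of them.

## 5. Conclusions

Under (A1) and (A2), robust fractional programs with a fixed positive number of shared parameters have a worst-case approximation exponent strictly between the convex exponent $(l-1)/2$ and the grid exponent $l-1$. The upper bound does not depend on the number of variables, constraints or unshared parameters. The number of shared parameters also governs which fronts can occur. One parameter realizes all $C^{1,0.99}$ trade-off functions, and finitely many suffice for any fixed Hölder exponent, but no fixed number suffices for all exponents.

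Two quantitative questions are left open. The first is the exact value of $\beta(l,d)$, already for $l=2$ and $d=1$. The second is the infimum of the exponents $\alpha$ for which every $C^{1,\alpha}$ trade-off function is realizable with $d$ shared parameters. Our results place it in $[1/2,\,0.99]$ for $d=1$, and between $1/(d+1)$ and $O(d^{-1/3}\log d)$ for large $d$.
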